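# Cox and Softmax Regression from K Sampled Controls: Optimal Precision and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cox regression and softmax regression normalize each example over a large set of alternatives, which in practice is replaced by $K$ sampled controls. We determine what this replacement costs when the model may be misspecified. For covariates in the unit ball and coefficients of norm at most $B$, the smallest excess risk that can be guaranteed with unlimited examples is $-\log(1-\tanh^{2K}(B/2))$, up to universal constants, for every $K$, $B$ and dimension. For large $B$ and small $\varepsilon$, about $\frac14e^{B}\log(1/\varepsilon)$ controls are therefore necessary and sufficient for excess risk $\varepsilon$. The factor $e^B$ is the square root of the one required by importance sampling and rejection sampling. The upper bound is attained by an online method with a two-point gradient estimator. We also determine the dimension-free sample complexity, up to a constant factor in the accuracy and a factor $B^2$ times logarithms in the sample size. This gives the exact leading constant in the number of controls needed with polynomially many examples.

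## 1 Introduction

The Cox partial likelihood (Cox, 1972), the multinomial logit model and the softmax cross-entropy share one loss function. An observed item, the *case*, is compared with a set of alternatives, the *risk set*. Measuring or scoring the whole risk set is often too expensive, so a few *controls* are sampled from it. This is called nested case-control sampling in survival analysis (Thomas, 1977), sampling of alternatives in econometrics (McFadden, 1978), and sampled softmax in machine learning (Bengio and Senécal, 2008).

If the model is correct, a fixed number of controls gives a consistent estimator (McFadden, 1978; Goldstein and Langholz, 1992; Ma and Collins, 2018). Under misspecification, the sampled and full estimators can have different limits (Xiang and Langholz, 1999). Blanc and Rendle (2018) showed that sampled softmax is biased unless one samples from the softmax distribution itself. Lin, Liu and Lin (2025) showed that every estimator of the softmax based on a sampled subset of classes is biased.

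These results leave a quantitative problem open. *How well can any method minimize the full loss when it sees only $K$ controls per example, and how many examples does it need?*

Several upper bounds are available. Let the scores lie in $[-B,B]$. Self-normalized importance sampling has bias of order $1/K$ (Agapiou et al., 2017), and similar plug-in bounds underlie conditional stochastic optimization (Hu et al., 2020). Rejection sampling, independent Metropolis sampling (Mengersen and Tweedie, 1996) and iterated resampling (Cardoso et al., 2022) reduce the bias to $\exp(-\Omega(Ke^{-2B}))$. Other methods remove the bias by leaving the fixed budget. They use growing or unbounded random sample sizes (Achab et al., 2015; Blanchet and Glynn, 2015), or revisit each example with new controls (Wang and Yang, 2022). To our knowledge, the optimal dependence on $K$ and $B$ was not known, either for the bias or for the excess risk.

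Our proofs belong to the tradition of polynomial approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2019). The geometric rate at which polynomials approximate a simple pole goes back to Chebyshev (see Achieser, 1956). Tian et al. (2017) and Vinayak et al. (2019) studied binomial mixtures. The latter identified the effective degree $\sqrt{K\log n}$ and bounded the Bernstein coefficients of Chebyshev polynomials; we need a sharper form of that bound. Möbius maps and contour arguments were used for population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017).

The contributions are the following.

- We give a two-point gradient estimator that reduces an arbitrary risk set to a single Bernoulli parameter.
- We determine the precision limit up to universal constants. Once that limit is below a constant, the lower bound also holds for improper predictors.
- We give nearly matching upper and lower bounds on the number of examples.
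- We determine, up to constants, the smallest bias of any $K$-sample estimator of a softmax expectation.

## 2 Risk Sets: from Full to Sampled

An example is a pair $(Q,x_0)$. The risk set $Q$ is a finitely supported probability measure on $\mathbb R^d$, and $x_0\in\mathbb R^d$ is the case. The loss of a coefficient vector $\beta$ is

$$
\ell(\beta;Q,x_0)=\log \mathbb E_{x\sim Q}\,e^{\langle\beta,x\rangle}-\langle\beta,x_0\rangle. \tag{1}
$$

If $Q$ is uniform on the subjects at risk, (1) is one term of the negative log partial likelihood, up to an additive constant. If $Q$ is uniform on the feature vectors of the classes, it is likewise the cross-entropy. Covariates have norm at most $1$, and $\|\beta\|\le B$.

The learner does not see $Q$. It sees $x_0$ and $K$ independent controls $x_1,\dots,x_K\sim Q$. For a distribution $D$ over examples, let $L_D(\beta)=\mathbb E_D\,\ell(\beta;Q,x_0)$. The minimax excess risk from $n$ independent examples is

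$$
\mathcal R_n=\inf_{\hat\beta}\ \sup_D\ \Big(\mathbb E L_D(\hat\beta)-\min_{\|\beta\|\le B}L_D(\beta)\Big), \tag{2}
$$

where the infimum is over all randomized learners with $\|\hat\beta\|\le B$. The *precision limit* is $\mathcal R_\infty=\lim_n\mathcal R_n$.

### 2.1 Background on sampled gradients

Let $Q_\beta(x)\propto e^{\langle\beta,x\rangle}Q(x)$ be the tilted risk set. Then $\nabla\ell=\mathbb E_{Q_\beta}x-x_0$. Importance sampling and rejection sampling replace $\mathbb E_{Q_\beta}x$ by a convex combination of the controls.

Every such rule needs $K$ of order $e^{2B}$. To see this, take $d=1$ and $\beta=B$. Let $Q$ put mass $p=1/(1+e^{2B})$ on $+1$ and the rest on $-1$. Then $\mathbb E_{Q_\beta}x=0$, whereas a convex combination of the controls has expectation at most $-1+2Kp$. We therefore allow negative weights.

### 2.2 Motivation of the two-point estimator

Put $w(x)=e^{\langle\beta,x\rangle+B}\in[1,e^{2B}]$. *Mark* each control $x$ independently with probability

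$$
\frac{w(x)-1}{e^{2B}-1}. \tag{3}
$$

Let $p$ be the overall probability of a mark. Let $Q^1$ and $Q^0$ be the conditional laws of a marked and an unmarked control. From (3), $e^{2B}pQ^1+(1-p)Q^0=wQ$. Hence

$$
Q_\beta=q(p)\,Q^1+(1-q(p))\,Q^0,\qquad q(p)=\frac{e^{2B}p}{e^{2B}p+1-p}. \tag{4}
$$

All the nonlinearity is now in the scalar function $q$.

Let $S$ be the number of marks. Let $\bar x^1$ and $\bar x^0$ be the averages of the marked and unmarked controls, with an empty average set to zero. Given numbers $\lambda_0=0,\lambda_1,\dots,\lambda_K=1$, define

$$
\hat g=\bar x^0+\lambda_S(\bar x^1-\bar x^0)-x_0. \tag{5}
$$

An empty average always receives weight zero. Conditioning on the marks gives

$$
\mathbb E\hat g=\hat q(p)\,\mathbb E_{Q^1}x+(1-\hat q(p))\,\mathbb E_{Q^0}x-x_0,
\qquad
\hat q(p)=\sum_{k=0}^K\lambda_k\binom Kk p^k(1-p)^{K-k}. \tag{6}
$$

Every polynomial $\hat q$ of degree at most $K$ with $\hat q(0)=0$ and $\hat q(1)=1$ has this form. We will choose one that maps $[0,1]$ into itself and is close to $q$ in relative entropy.

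## 3 Algorithm and Convergence Analysis

All results use the following two conditions, and no model for the case is assumed.

- *Assumption A:* $x_0$ and the support of $Q$ lie in the Euclidean unit ball, and $\|\beta\|\le B$.
- *Assumption B:* each example is observed once, through $x_0$ and $K\ge1$ independent draws from $Q$.

Define

$$
a=\tanh(B/2),\qquad \theta=\log(1/a),\qquad \Psi_J=-\log(1-a^{2J}). \tag{7}
$$

For large $B$, $\theta\sim2e^{-B}$.

Fix a degree $J\in\{1,\dots,K\}$ and let $m=\min\{J,\lceil1/\theta\rceil\}$. Set

$$
\alpha_l=\begin{cases}(1-a)a^l,&0\le l<J-m,\\[2pt] (1-a)a^l/(1-a^m),&J-m\le l<J,\end{cases}
$$

and $\alpha_l=0$ otherwise. This is a geometric distribution whose tail has been folded onto its last $m$ retained values. With $\gamma_l=(\alpha_l+\alpha_{l-1})/2$ and the Chebyshev polynomials $T_j$, we choose

$$
\hat q(p)=1-\sum_{l,l'=0}^J\gamma_l\gamma_{l'}\,T_{|l-l'|}(1-2p). \tag{8}
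$$

The weights $\lambda_k$ are its coefficients in (6). Sec. 7.3 gives an explicit formula for them. Let $G=2+2\max_k|\lambda_k|$.

> **Algorithm 1: Online regression from sampled controls**
>
> 1. Input: $B,K,J,n$. Compute $\lambda_0,\dots,\lambda_K$. Set $\beta_1=0$ and $\eta=B/(G\sqrt n)$.
> 2. For $t=1,\dots,n$:
>    - receive the case and the $K$ controls of example $t$;
>    - mark the controls by (3) with $\beta=\beta_t$, and form $\hat g_t$ by (5);
>    - let $\beta_{t+1}$ be the projection of $\beta_t-\eta\hat g_t$ onto the ball of radius $B$.
> 3. Output $\bar\beta=\frac1n\sum_{t=1}^n\beta_t$.

After the weights are tabulated, each example costs $O(Kd)$ operations.

**Theorem 1.** *For every fixed sequence of examples, with losses $\ell_1,\dots,\ell_n$, and every $\|u\|\le B$, Algorithm 1 satisfies*

$$
\mathbb E\Big[\frac1n\sum_{t=1}^n\big(\ell_t(\beta_t)-\ell_t(u)\big)\Big]\le101\,\Psi_J+\frac{BG}{\sqrt n}. \tag{9}
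$$

*For i.i.d. examples, the expected excess risk of $\bar\beta$ satisfies the same bound.*

**Proof:** See Sec. 7.2. ∎

For $J\theta\ge1$, the gradient bias is $O(a^J)$, but the first term of (9) is $O(a^{2J})$. The square appears because the estimator is exact for a nearby distribution on the risk set, and the loss charges only the relative entropy of that distribution.

## 4 Optimality and Special Cases

With unlimited data, the choice $J=K$ is optimal.

**Theorem 2.** *For all $d\ge1$, $K\ge1$ and $B>0$,*

$$
2^{-13}\,\Psi_K\le\mathcal R_\infty\le101\,\Psi_K .
$$

*Moreover, suppose the learner may output any rule $\rho(x,Q)\ge0$ with $\mathbb E_{x\sim Q}\rho(x,Q)=1$, and suffers the loss $-\log\rho(x_0,Q)$. For every $n$, its worst-case expected excess risk over the best $\beta$ is at least $2^{-12}a^{2K}$.*

**Proof:** See Sec. 7.5. ∎

The rules in the second statement may be nonlinear and may use the entire risk set at test time.

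When $K\ll e^B$, we have $\Psi_K\approx B-\log(4K)$. When $K\theta\ge1$, we have $\Psi_K\asymp e^{-2K\theta}$. Up to rounding, the number of controls needed for a small precision $\varepsilon$ is therefore $(\log(1/\varepsilon)+O(1))/(2\theta)$.

With finite data, a large degree $J$ is costly because the weights grow. Their growth is governed by

$$
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\quad(0\le x\le1),\qquad I(x)=\infty\quad(x>1).
$$

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $B\ge1$ and $0<\varepsilon\le e^{-2}$. Put*

$$
J=\Big\lceil\frac{\log(1/\varepsilon)}{2\theta}\Big\rceil,\qquad N=\frac1{\varepsilon^2}+\frac{\exp\big(2K\,I(J/K)\big)}{\varepsilon}.
$$

*(a) If $n\ge B^2N\log^3N$, then Algorithm 1 has expected excess risk at most $C\varepsilon$, in every dimension.*

*(b) If $n\le N/\log^2(1/\varepsilon)$ and $d\ge1+1/\varepsilon$, then $\mathcal R_n\ge c\varepsilon$.*

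**Proof:** See Sec. 7.6. ∎

For large $B$ and $J\ll K$, the exponent $2KI(J/K)$ is approximately $e^{2B}\log^2(1/\varepsilon)/(16K)$. It is the same in both parts of the theorem, so it determines leading constants.

**Corollary 1.** *Fix $B\ge1$ and $\omega>2$. Let $K^*(\varepsilon)$ be the least $K$ for which $n=\lceil\varepsilon^{-\omega}\rceil$ examples give $\mathcal R_n\le\varepsilon$ in every dimension. Then*

$$
\lim_{\varepsilon\to0}\frac{K^*(\varepsilon)}{\log(1/\varepsilon)}=\frac1{2\theta x_\omega},\qquad x_\omega=\max\{x\in(0,1]:I(x)\le(\omega-1)\theta x\}.
$$

*As $B\to\infty$, this limit is asymptotic to $e^{2B}/(16(\omega-1))$.*

**Proof:** See Sec. 7.7. ∎

The factor $e^{2B}$ is thus unavoidable when the exponent $\omega$ is held fixed. More examples reduce it, but never below order $e^B$.

The same arguments give the optimal bias for a single example.

**Corollary 2.** *Fix $\beta$ with $\|\beta\|=B$. With the infimum taken over all randomized estimators $\hat x=\hat x(x_1,\dots,x_K)$,*

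$$
\tfrac14a^K\le\inf_{\hat x}\sup_Q\big\|\mathbb E\hat x-\mathbb E_{Q_\beta}x\big\|\le11\,a^K .
$$

**Proof:** See Sec. 7.7. ∎

## 5 Applications

### 5.1 Nested case-control studies

Theorem 1 allows an arbitrary sequence of risk sets. It therefore covers a single cohort, with any censoring pattern and time-varying covariates, after conditioning on the full cohort data.

The lower bounds use independent risk sets, as in a highly stratified study. They do not apply when controls can be pooled across the events of a common cohort, as in Samuelsen (1997).

### 5.2 Sampled softmax and contrastive learning

Equations (3)–(6) do not use linearity of the score. Take any differentiable scores in $[-B,B]$ whose parameter gradients have norm at most one, and replace the covariates in (5) by these gradients. The result estimates the full softmax gradient with bias at most $11\tanh^K(B/2)$. By Corollary 2, this is optimal up to a constant among methods that access an example only through $K$ negatives drawn from $Q$.

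### 5.3 Choice models with finite menus

The lower bounds on $\mathcal R_n$ persist if $Q$ must be uniform on a finite list containing the case, and controls are drawn without replacement. Indeed, our hard risk sets have at most two atoms. Replace each by a long list that contains the case and has nearly the same proportions. As the length grows with $n,K,B$ fixed, the losses converge uniformly and the law of the data converges in total variation.

## 6 Conclusion

With $K$ sampled controls per example, the precision limit of Cox and softmax regression is of order $-\log(1-\tanh^{2K}(B/2))$, and a two-point estimator attains it. The same estimator has the optimal exponent in its sample complexity. Theorem 3 leaves a factor $B^2$ and logarithms between its two bounds. We have also not determined the sample complexity in low dimension, or the precision limit for risk sets of a prescribed size.

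## 7 Supplementary Material

### 7.1 Key Notations and Standard Facts

From (7), $(1+a)/(1-a)=e^B$ and $\theta=2\operatorname{artanh}(e^{-B})\ge2e^{-B}$. If $B\ge1$, then $a\ge0.46$ and $\theta\le0.78$.

The function $I$ is strictly convex on $[0,1]$, with $I(0)=0$ and $I(x)\ge x^2/2$. For $x<1$,

$$
I(x)=xs-\log\cosh s\quad\text{at } s=\operatorname{artanh}x. \tag{10}
$$

For complex $z$ with $|z|\le1$, define

$$
P(z)=\frac{|1-z|^2}{|1-z|^2+|1+z|^2},\qquad b(z)=\frac{z-a}{1-az}.
$$

The map $b$ preserves the unit disc and the unit circle. We have

$$
1-b=\frac{(1+a)(1-z)}{1-az},\qquad 1+b=\frac{(1-a)(1+z)}{1-az}.
$$

The odds of $P(b(z))$ are therefore $e^{2B}$ times the odds of $P(z)$, that is,

$$
q(P(z))=P(b(z)). \tag{11}
$$

On the circle $z=e^{\mathrm i\varphi}$, the value $p=P(z)$ satisfies

$$
p=\frac{|1-z|^2}4,\qquad 1-2p=\cos\varphi,\qquad 1-q(p)=\frac{(1-a)^2|1+z|^2}{4|1-az|^2}. \tag{12}
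$$

We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

We use Le Cam's inequality in the following form (see Tsybakov, 2009, Lemma 2.3). Suppose two laws of the data have Hellinger affinity $\mathcal A=\int\sqrt{d\mathbb P_+\,d\mathbb P_-}$. Suppose two nonnegative losses satisfy $e_++e_-\ge\kappa$ for every decision. Then every decision rule satisfies

$$
\mathbb E_+e_++\mathbb E_-e_-\ge\kappa\mathcal A^2/2. \tag{13}
$$

Affinity is jointly concave and multiplies over independent observations.

### 7.2 Proof of Theorem 1

**Lemma 1.** *The polynomial (8) has degree at most $J$, maps $[0,1]$ into itself, and fixes $0$ and $1$. For $0<p<1$, let $\chi^2=(\hat q-q)^2/(q(1-q))$. Then*

$$
\mathrm{kl}(\hat q\,\|\,q)\le\log(1+\chi^2)\le101\,\Psi_J .
$$

*If $J\theta\ge1$, then also $\chi^2\le101\,a^{2J}$.*

**Proof.** Let

$$
H(z)=\frac{a^Jz^{J-m}(z^m-1)}{1-a^m}.
$$

Comparing power series gives

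$$
\sum_l\alpha_lz^l=\frac{(1-a)(1-H(z))}{1-az}.
$$

Since $H(1)=0$, both $\alpha$ and $\gamma$ are probability vectors. Put $\Gamma(z)=\sum_l\gamma_lz^l=\frac{1+z}2\sum_l\alpha_lz^l$. For $|z|=1$ and $p=P(z)$, equations (8) and (12) give

$$
1-\hat q(p)=|\Gamma(z)|^2=(1-q(p))\,|1-H(z)|^2. \tag{14}
$$

The first claims follow because $|\Gamma|\le1$, $\Gamma(1)=1$ and $\Gamma(-1)=0$.

Let $\bar H=2a^J/(1-a^m)$. On the circle, $|H|\le\bar H$. Also $|H|\le\bar Hm\sqrt p$, because $|z^m-1|\le m|z-1|$. By (14),

$$
|\hat q-q|\le(1-q)|H|(2+\bar H).
$$

Now $(1-q)/q=e^{-2B}(1-p)/p$ and $m\le\lceil e^B/2\rceil\le e^B$. Therefore

$$
\chi^2\le\frac{1-q}{q}\,\bar H^2m^2p\,(2+\bar H)^2\le\bar H^2(2+\bar H)^2 .
$$

If $J\theta\ge1$, then $m=\lceil1/\theta\rceil$, and $a^J\le a^m\le1/e$. Hence $\bar H\le3.165\,a^J$ and $2+\bar H\le3.165$. This gives $\chi^2\le101a^{2J}\le101\Psi_J$.

If $J\theta<1$, then $m=J$ and $\Psi_J\ge a^{2J}\ge e^{-2}$. In this case

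$$
\log(1+\chi^2)\le4\log(1+\bar H)=4\log\frac{1+a^J}{1-a^J}\le4(\log4+\Psi_J)\le45\,\Psi_J .
$$

Finally, $\mathrm{kl}\le\log(1+\chi^2)$ by Jensen's inequality. ∎

Fix an example and a point $\beta$, and put $\nu=\hat qQ^1+(1-\hat q)Q^0$. By Lemma 1, $\nu$ is a probability measure. By (4) and data processing,

$$
\mathrm{KL}(\nu\,\|\,Q_\beta)\le\mathrm{kl}(\hat q\,\|\,q)\le101\Psi_J .
$$

If $p\in\{0,1\}$, then $\nu=Q_\beta$ and the bound is immediate. The Gibbs variational inequality and (6) yield, for every $u$,

$$
\begin{aligned}
\ell(u)-\ell(\beta)&=\log\mathbb E_{Q_\beta}e^{\langle u-\beta,x\rangle}-\langle u-\beta,x_0\rangle\\
&\ge\langle u-\beta,\mathbb E_\nu x-x_0\rangle-\mathrm{KL}(\nu\,\|\,Q_\beta)\\
&\ge\langle u-\beta,\mathbb E\hat g\rangle-101\Psi_J .
\end{aligned} \tag{15}
$$

By (5), $\|\hat g_t\|\le G$. The projected gradient inequality of Zinkevich (2003) gives, on every sample path,

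$$
\sum_{t=1}^n\langle\hat g_t,\beta_t-u\rangle\le\frac{B^2}{2\eta}+\frac{\eta nG^2}2=BG\sqrt n .
$$

Apply (15) conditionally on the past at each step, and take expectations. This proves (9).

For i.i.d. examples, $\beta_t$ is independent of example $t$. The claim about $\bar\beta$ then follows from convexity of $L_D$. ∎

### 7.3 Size of the Weights

For $0\le j\le K$, write

$$
T_j(1-2p)=\sum_{k=0}^K\tau_{j,k}\binom Kkp^k(1-p)^{K-k}.
$$

Let $\Delta=|l-l'|$, where $l$ and $l'$ are independent with law $\gamma$. By (8), $\lambda_k=1-\mathbb E\,\tau_{\Delta,k}$.

To compute $\tau_{j,k}$, take $p=\sin^2(\varphi/2)$ and expand

$$
\cos j\varphi=\operatorname{Re}\big[(\cos\tfrac\varphi2+\mathrm i\sin\tfrac\varphi2)^{K+j}(\cos\tfrac\varphi2-\mathrm i\sin\tfrac\varphi2)^{K-j}\big].
$$

With $[z^{2k}]$ denoting coefficient extraction, this gives

$$
\tau_{j,k}=(-1)^k\binom Kk^{-1}[z^{2k}]\,(1+z)^{K+j}(1-z)^{K-j}. \tag{16}
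$$

**Lemma 2.** $|\tau_{j,k}|\le6\,(1+j/\sqrt K)\,e^{KI(j/K)}$.

**Proof.** For $k\in\{0,K\}$ we have $|\tau_{j,k}|=1$. Otherwise put $f=k/K$, $x=j/K$ and $r=2\sqrt{f(1-f)}$.

Apply Cauchy's formula to (16) on the circle $|z|^2=f/(1-f)$. On this circle, $|1\pm z|^2=(1\pm r\cos\varphi)/(1-f)$, where $\varphi=\arg z$. Hence

$$
|\tau_{j,k}|\le\frac{\frac1\pi\int_0^\pi(1+r\cos\varphi)^{(K+j)/2}(1-r\cos\varphi)^{(K-j)/2}\,d\varphi}{\binom Kkf^k(1-f)^{K-k}} .
$$

By Stirling's bound, the denominator is at least $(8Kf(1-f))^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). With $t=r\cos\varphi$, the integrand equals

$$
\exp\Big(KI(x)-K\,\mathrm{kl}\big(\tfrac{1+x}2\,\big\|\,\tfrac{1+t}2\big)\Big).
$$

By Pinsker's inequality, this is at most $\exp(KI(x)-K(x-t)^2/2)$. Setting $u=r\sqrt K$ and $v=j/\sqrt K$, we obtain

$$
|\tau_{j,k}|\le\sqrt2\,e^{KI(x)}\,Y,\qquad Y=\frac u\pi\int_0^\pi e^{-(v-u\cos\varphi)^2/2}\,d\varphi .
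$$

If $u\le4(1+v)$, then $Y\le4(1+v)$.

Otherwise, split the integral. The part with $|\cos\varphi|\le1/2$ contributes at most $2\sqrt{2\pi}/(\sqrt3\,\pi)<1$ to $Y$, by the substitution $y=u\cos\varphi$. On the remaining part, $|v-u\cos\varphi|\ge u/4$, so its contribution is at most $ue^{-u^2/32}<3$.

Thus $Y\le4(1+v)$ in both cases, and $4\sqrt2<6$. ∎

**Lemma 3.** *If $B\ge1$ and $1/\theta\le J\le K$, then*

$$
\max_k|\lambda_k|\le1+6\Big(1+\frac J{\sqrt K}\Big)(1+7J\theta)\,V,\qquad V=\max\{1,\ a^Je^{KI(J/K)}\}.
$$

**Proof.** The function $j\mapsto KI(j/K)-\theta j$ is convex, so its maximum on $[0,J]$ is at an endpoint. Hence $e^{KI(j/K)}\le Ve^{\theta j}$ on this interval.

We have $\alpha_l\le(1-a)a^l/(1-1/e)$. A draw from $\gamma$ is a draw from $\alpha$ plus a fair bit, and $\Delta\le\max\{l,l'\}$. Therefore, for $t\ge0$,

$$
\Pr(\Delta\ge t)\le\frac{2a^{t-1}}{1-1/e}\le7e^{-\theta t}.
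$$

Since $\Delta\le J$, integrating this tail gives $\mathbb Ee^{\theta\Delta}\le1+7J\theta$. Now apply Lemma 2 to $\lambda_k=1-\mathbb E\tau_{\Delta,k}$. ∎

### 7.4 A Hard Pair of Distributions

Consider one-dimensional examples with $Q=p\delta_1+(1-p)\delta_{-1}$ and case $y\in\{\pm1\}$. We identify such an example with $(p,y)$.

At a coefficient $t\in\mathbb R$, the tilted probability of $+1$ is $q_t=pe^{2t}/(pe^{2t}+1-p)$. The derivatives of the loss are

$$
\ell'(t)=2q_t-1-y,\qquad \ell''(t)=4q_t(1-q_t)\le1,\qquad |\ell'''(t)|\le2\ell''(t). \tag{17}
$$

A distribution is *well specified at $t$* if $\Pr(y=1\mid p)=q_t$.

**Lemma 4.** *Let $B>0$, let $J\ge1$ be an integer, and put $g=a^J/32$. There are distributions $D_\pm$, with risks $L_\pm$, that have the following properties.*

1. *The average $(D_++D_-)/2$ is well specified at $B$.*
2. *$L_\pm'(B)=\mp g$.*
3. *Each $L_\pm$ has a minimizer $t_\pm$ over $\mathbb R$ with $|t_\pm-B|\le16g$.*
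4. *The laws $O_\pm$ of the observation $(y,x_1,\dots,x_K)$ are equal if $J\ge K$. For every $J$, their affinity is at least $1-e^{-2KI(J/K)}$.*

**Proof.** *Construction.* For $0<r\le1$, let $\mu_r$ be the measure $|b'(z)|\,d\varphi/2\pi$ on the circle $z=re^{\mathrm i\varphi}$. Since $b'(z)=(1-a^2)/(1-az)^2$, its mass is

$$
\frac{1-a^2}{1-a^2r^2}\le1 .
$$

The measure $\mu_1$ is a probability measure, under which $\zeta=b(z)$ is uniform on the unit circle.

Define $W_r$ by drawing $z$ from the normalization of $\mu_r$, setting $p=P(z)$, and taking $y=1$ with probability $q(p)$. Each $W_r$ is well specified at $B$.

Let $F=(1-b^2)^2/16$. For $|z|\le1$ and $q=q(P(z))$, identity (11) gives

$$
|F(z)|=q(1-q)\,\frac{(1+|b(z)|^2)^2}4\le q(1-q). \tag{18}
$$

On the unit circle put $h=\operatorname{Re}(z^Jb\,F)$. Let $\Sigma$ be the signed measure on pairs $(p,y)$ that equals, for each of the two values of $y$, the image of $h\,d\mu_1$ under $P$. For a radius $r<1$ chosen below, define

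$$
D_\pm=\tfrac12\,(W_1+W_r\pm\Sigma).
$$

By (18), $|\Sigma|\le W_1$, so these measures are nonnegative.

*Properties 1 and 2.* The inverse map $z=(\zeta+a)/(1+a\zeta)$ is analytic on the closed unit disc. Hence so is

$$
z^Jb\,F=\tfrac1{16}\,z^J\zeta(1-\zeta^2)^2=\tfrac1{16}a^J\zeta+O(\zeta^2).
$$

Averaging over uniform $\zeta$ gives

$$
\int h\,d\mu_1=0,\qquad\int h\operatorname{Re}\zeta\,d\mu_1=\frac{a^J}{32}=g. \tag{19}
$$

The first identity shows that $D_\pm$ are probability measures, and Property 1 follows.

The derivative $\ell'(B)$ has mean zero under $W_1$ and $W_r$. On the unit circle, its sum over $y=\pm1$ is $2(2q-1)=-2\operatorname{Re}\zeta$. The second identity in (19) now gives Property 2.

*Property 3.* By (18), $|h|\le1/4$. The law of $p$ under $D_\pm$ therefore dominates the image of $\mu_1/4$. Also

$$
\int4q(1-q)\,d\mu_1=\int(\operatorname{Im}\zeta)^2\,d\mu_1=\tfrac12 .
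$$

With (17), this gives $L_\pm''(t)\ge e^{-2|t-B|}/8$. Over a distance $16g$ from $B$, the derivative thus changes by at least $(1-e^{-32g})/16$. This exceeds $g$, because $32g\le1$. So the derivative vanishes within that distance.

*Property 4.* Fix an observation $o$, consisting of $y$ and a sequence of controls of which $k$ equal $+1$. Write $W_r(o)$ for its probability under $W_r$. On the unit circle, $p^k(1-p)^{K-k}$ equals

$$
f_k(z)=\Big(\frac{-(1-z)^2}{4z}\Big)^k\Big(\frac{(1+z)^2}{4z}\Big)^{K-k},
$$

and $b(z)|b'(z)|=zb'(z)$. Consequently,

$$
O_+(o)-O_-(o)=\int f_kh\,d\mu_1=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}f_k(z)\,z^{J+1}F(z)\,b'(z)\,d\varphi. \tag{20}
$$

The last integrand is analytic for $0<|z|\le1$, so its average is the same on every circle $|z|=e^{-s}$ with $s\ge0$. On that circle,

$$
|f_k(z)|=\cosh^K(s)\,P(z)^k(1-P(z))^{K-k}.
$$

By (18), $|F(z)|$ is at most the conditional probability of either value of $y$. Since $\mu_{e^{-s}}$ has mass at most one, we get

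$$
|O_+(o)-O_-(o)|\le\cosh^K(s)\,e^{-(J+1)s}\,W_{e^{-s}}(o)\qquad\text{for every }s>0. \tag{21}
$$

If $J\ge K$, take $r=1/2$. Letting $s\to\infty$ in (21) shows that $O_+=O_-$.

If $J<K$, take $s=\operatorname{artanh}(J/K)$ and $r=e^{-s}$. Put $\xi=e^{-KI(J/K)}$. Since $W_r(o)\le O_+(o)+O_-(o)$, equations (10) and (21) give $|O_+-O_-|\le\xi(O_++O_-)$. Therefore

$$
1-\sum_o\sqrt{O_+O_-}=\frac12\sum_o\big(\sqrt{O_+}-\sqrt{O_-}\big)^2\le\frac12\sum_o\frac{(O_+-O_-)^2}{O_++O_-}\le\xi^2. \qquad∎
$$

### 7.5 Proof of Theorem 2

The upper bound is Theorem 1 with $J=K$ and $n\to\infty$. For the lower bounds, we place all covariates on one coordinate axis.

*A bound for all predictors.* Apply Lemma 4 with $J=K$. The learner's output has the same law under $D_+$ and $D_-$, for every $n$. The risks of any rule $\rho$ are well defined, since its loss is bounded below by the integrable function $\log\min\{p,1-p\}$.

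The average of $D_\pm$ is well specified at $B$, so Gibbs' inequality gives

$$
L_+(\rho)+L_-(\rho)\ge L_+(B)+L_-(B).
$$

The point $B-g$ lies in $[-B,B]$, because $g\le a\le B/2$. By Property 2 and (17), $L_-(B-g)\le L_-(B)-g^2/2$.

Compare with $B$ under $D_+$ and with $B-g$ under $D_-$. The two expected excess risks sum to at least $g^2/2$. One of them is therefore at least

$$
g^2/4=2^{-12}a^{2K}. \tag{22}
$$

This proves the statement about general rules, which include the linear predictors.

*A bound for few controls.* Suppose $B>\log(4K)$. Let

$$
\Phi(\varphi)=\Big|\frac1K\sum_{l=0}^{K-1}e^{\mathrm il\varphi}\Big|^2 .
$$

This trigonometric polynomial has degree $K-1$ and mean $1/K$, and $\Phi(0)=1$.

Consider the two grids $\{\pi l/K\}$ and $\{\pi(l+\frac12)/K\}$, with $0\le l<2K$. Averaging over either grid integrates trigonometric polynomials of degree less than $2K$ exactly. Give each grid point mass $\Phi(\varphi)/2$, and set $p=\sin^2(\varphi/2)$. This defines two probability laws for $p$ with the same first $K$ moments.

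Under the first law, $p=0$ with probability $1/2$. Under the second, $p\ge\sin^2(\pi/(4K))\ge1/(4K^2)$ always.

In both cases let $y$ be independent of $p$, with $\Pr(y=1)=5/8$. The observations then have identical laws, and $L'(t)=2(\mathbb Eq_t-5/8)$.

Under the first law, $L'\le-1/4$ everywhere. Under the second, $1-q_t\le e^{-2t}/p\le1/4$ for $t\ge\log(4K)$, so $L'\ge1/4$ there. At any $t\in[-B,B]$, the two excess risks thus sum to at least

$$
\frac{B-t}4+\frac{(t-\log(4K))_+}4\ge\frac{B-\log(4K)}4 .
$$

Hence

$$
\mathcal R_\infty\ge\frac{B-\log(4K)}8. \tag{23}
$$

*Combining the bounds.* Since $\theta\ge2e^{-B}$,

$$
\Psi_K\le\log\Big(1+\frac1{2K\theta}\Big)\le\log2+(B-\log(4K))_+ .
$$

If $\Psi_K\ge\log4$, then (23) gives $\mathcal R_\infty\ge\Psi_K/16$. Otherwise $a^{2K}=1-e^{-\Psi_K}\ge\Psi_K/2$, and (22) gives $\mathcal R_\infty\ge2^{-13}\Psi_K$. ∎

### 7.6 Proof of Theorem 3

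Put $\Lambda=\log(1/\varepsilon)\ge2$. Since $B\ge1$, the choice of $J$ gives

$$
1\le J\theta\le\Lambda,\qquad\varepsilon/5\le a^{2J}\le\varepsilon. \tag{24}
$$

**Part (a).** Here $N$ is finite, so $J\le K$. In Lemma 3 we have

$$
V\le\varepsilon\sqrt N,\qquad J\theta\le\log N,\qquad J^2/K\le2KI(J/K)\le\log N .
$$

Thus $G=O(\varepsilon\sqrt N\log^{3/2}N)$. Also $\Psi_J\le2\varepsilon$. Substituting into (9) proves the claim.

**Part (b).** Let $\xi=e^{-KI(J/K)}$. The hypothesis on $n$ implies that

$$
n\le\varepsilon^{-2}\qquad\text{or}\qquad n\xi^2\le\frac2{\varepsilon\Lambda^2}.
$$

*First case.* Take $Q=\delta_0$. Let the case be plus or minus a fixed unit vector $v$, with mean $\pm\varepsilon v$ under the two hypotheses. The risks are $\mp\varepsilon\langle\beta,v\rangle$, so the two excess risks sum to $2B\varepsilon$. The affinity of the data is $(1-\varepsilon^2)^{n/2}\ge e^{-1}$. Inequality (13) gives $\mathcal R_n\ge c\varepsilon$.

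*Second case.* We combine many copies of the hard pair by Assouad's method. Put $\delta=1/\Lambda$ and $B_0=B-\delta$. Apply Lemma 4 with $B_0$ in place of $B$. Write $a_0$, $\theta_0$ and $g=a_0^J/32$ for the resulting parameters.

Since $\delta\le1/2$ and $B\ge1$,

$$
0\le\theta_0-\theta=\int_{B_0}^B\frac{du}{\sinh u}\le\frac\delta{\sinh(B-1/2)}\le6\delta e^{-B}\le3\delta\theta .
$$

By (24), $J(\theta_0-\theta)\le3$. It follows that

$$
e^{-6}\varepsilon/5\le(32g)^2\le\varepsilon. \tag{25}
$$

Let $M=\lfloor4/(\varepsilon\Lambda^2)\rfloor$. Then

$$
7\le M\le1/\varepsilon,\qquad n\xi^2\le M,\qquad M(16g)^2\le\delta^2 .
$$

Choose orthonormal vectors $\mathbf e_0,\dots,\mathbf e_M$ in $\mathbb R^d$, and define the unit vectors

$$
v_i=\sqrt{B_0/B}\;\mathbf e_0+\sqrt{\delta/B}\;\mathbf e_i,\qquad i=1,\dots,M .
$$

For $\sigma\in\{+,-\}^M$, generate an example as follows. Draw $i$ uniformly and $(p,y)$ from $D_{\sigma_i}$. Take $Q=p\delta_{v_i}+(1-p)\delta_{-v_i}$ and $x_0=yv_i$. The risk is

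$$
L_\sigma(\beta)=\frac1M\sum_{i=1}^ML_{\sigma_i}(\langle\beta,v_i\rangle).
$$

All terms are minimized simultaneously by

$$
\beta^\sigma=\sqrt{BB_0}\;\mathbf e_0+\sqrt{B/\delta}\,\sum_{i=1}^M(t_{\sigma_i}-B_0)\,\mathbf e_i ,
$$

because $\langle\beta^\sigma,v_i\rangle=t_{\sigma_i}$. This vector is feasible, since Property 3 gives

$$
\|\beta^\sigma\|^2\le BB_0+\frac B\delta\,M(16g)^2\le B^2 .
$$

The excess risk is therefore $M^{-1}\sum_ie_{\sigma_i}(\langle\beta,v_i\rangle)$, where $e_\pm=L_\pm-\min_{\mathbb R}L_\pm\ge0$.

By Property 1, $L_++L_-$ is minimized at $B_0$. By Property 2 and (17), $e_\pm(B_0)\ge g^2/2$. Hence $e_+(t)+e_-(t)\ge g^2$ for every $t$.

Suppose two sign vectors differ in one coordinate. By Property 4 and concavity, their laws for one observation have affinity at least $1-\xi^2/M$. For $n$ observations, the affinity is at least $(1-\xi^2/M)^n\ge e^{-2}$.

Apply (13) to each coordinate and average over $\sigma$. This gives $\mathcal R_n\ge e^{-4}g^2/4$, which is at least $c\varepsilon$ by (25). ∎

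### 7.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Fix $x>0$ with $x\ne1$, and let $K=\lceil\log(1/\varepsilon)/(2\theta x)\rceil$. Apply Theorem 3 at an accuracy equal to any fixed multiple of $\varepsilon$. As $\varepsilon\to0$, we have $J/K\to x$.

If $x>1$, then eventually $N=\infty$. If $x<1$, then

$$
\frac{\log N}{\log(1/\varepsilon)}\to\max\Big\{2,\ 1+\frac{I(x)}{\theta x}\Big\}.
$$

The ratio $I(x)/x$ increases strictly from $0$ on $(0,1]$.

For $x<x_\omega$, the displayed limit is less than $\omega$. Part (a) at accuracy $\varepsilon/C$ then gives $\mathcal R_n\le\varepsilon$ for all small $\varepsilon$.

For $x>x_\omega$, either the limit exceeds $\omega$ or $N=\infty$. Part (b) at accuracy $2\varepsilon/c$ then gives $\mathcal R_n>\varepsilon$ for all small $\varepsilon$ and large enough $d$.

Since $\mathcal R_n$ is nonincreasing in $K$, letting $x$ approach $x_\omega$ from both sides proves the limit. Finally, $I(x)\sim x^2/2$ at zero. Thus $x_\omega\sim2(\omega-1)\theta$ as $B\to\infty$, and $\theta\sim2e^{-B}$. ∎

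**Corollary 2.** For the upper bound, use $\hat x=\hat g+x_0$ with $J=K$. By (4) and (6), its bias is at most $2|\hat q-q|$. If $K\theta\ge1$, Lemma 1 gives

$$
2|\hat q-q|=2\sqrt{q(1-q)\chi^2}\le\sqrt{101}\,a^K .
$$

Otherwise the bias is at most $2\le2e\,a^K$. Both bounds are at most $11a^K$.

For the lower bound, let $Q$ put mass $p$ on $\beta/B$ and $1-p$ on $-\beta/B$. For any estimator with finite expectations, $f(p)=\langle\mathbb E\hat x,\beta/B\rangle$ is a polynomial of degree at most $K$. Its target is $2q(p)-1$.

Take $h$ from Lemma 4 with $J=K$. By (20) and (21), $h\,d\mu_1$ annihilates all polynomials of degree at most $K$ in $p$. By (19),

$$
\int\big(f-(2q-1)\big)\,h\,d\mu_1=\frac{a^K}{32}.
$$

By (18), $\int|h|\,d\mu_1\le\int q(1-q)\,d\mu_1=1/8$. Hence $\sup_p|f-(2q-1)|\ge a^K/4$. ∎

## References

- M. Achab, A. Guilloux, S. Gaïffas and E. Bacry (2015). SGD with variance reduction beyond empirical risk minimization. arXiv preprint.
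- N. I. Achieser (1956). *Theory of Approximation*. Ungar.
- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*.
- Y. Bengio and J.-S. Senécal (2008). Adaptive importance sampling to accelerate training of a neural probabilistic language model. *IEEE Transactions on Neural Networks*.
- G. Blanc and S. Rendle (2018). Adaptive sampled softmax with kernel based sampling. *ICML*.
- J. Blanchet and P. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- G. Cardoso, S. Samsonov, A. Thin, E. Moulines and J. Olsson (2022). BR-SNIS: bias reduced self-normalized importance sampling. *NeurIPS*.
- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- D. R. Cox (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B*.
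- L. Goldstein and B. Langholz (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. *Annals of Statistics*.
- Y. Hu, S. Zhang, X. Chen and N. He (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- L.-C. Lin, Y. Liu and C.-J. Lin (2025). Sampled estimators for softmax must be biased. *NeurIPS*.
- Z. Ma and M. Collins (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*.
- D. McFadden (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*.
- K. Mengersen and R. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*.
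- A. Moitra and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- S. O. Samuelsen (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika*.
- D. C. Thomas (1977). Addendum to "Methods of cohort analysis: appraisal by application to asbestos mining". *Journal of the Royal Statistical Society A*.
- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- B. Wang and T. Yang (2022). Finite-sum coupled compositional stochastic optimization: theory and applications. *ICML*.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
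- A. H. Xiang and B. Langholz (1999). Comparison of case-control to full cohort analyses under model misspecification. *Biometrika*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
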